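# ON THE SMOOTHNESS NEEDED TO EXPLOIT RANDOM NODE IDS: A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random node IDs make message passing graph neural networks (MPGNNs) universal, provided that the network reacts sharply enough to them. We determine how sharply. With $d$-dimensional Gaussian IDs of total variance $\sigma^2$, the smallest per-node Lipschitz constant at which every classifier of $n$-vertex graphs can be computed with unit margin and error probability $\delta$ is $\Theta(\sigma^{-1}(n/\delta)^{1/(3d)})$. If the output may never have the wrong sign, $n$ is replaced by $n^2$. The constants are absolute, six layers suffice, and no depth does better. Existing universality proofs make all IDs distinguishable, which takes order $n^2$ random colors. We show that order $n^{1/3}$ colors are necessary and sufficient. We also obtain a tight trade-off between smoothness and additive error for parameters of bounded-degree graphs.

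## 1 INTRODUCTION

Message passing graph neural networks (Gilmer et al., 2017) distinguish no more graphs than color refinement does (Xu et al., 2019; Morris et al., 2019). A simple remedy is to give each node a random ID (Sato et al., 2021). Every function on graphs of a fixed size can then be computed with high probability (Abboud et al., 2021).

Anonymous (n.d.) pointed out that this remedy conflicts with smoothness, and asked how much the output must vary in order to exploit the IDs. That paper proves an uncertainty principle involving the noise level, the discrepancy of the classifier, and a bound $L_{\max}$ on the gradient at each node. The principle is a necessary condition. It also assumes a lower bound on average gradients and a low-degree polynomial approximation, so it does not say what a bound on $L_{\max}$ alone permits.

We ask: *what is the smallest $L_{\max}$ at which random IDs still give universality?* The usual argument suggests that the network must resolve the closest pair of IDs. For scalar IDs this costs $L_{\max}\approx n^2/\sigma$.

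The answer is $n^{1/3}/\sigma$. One or two coincidences among the IDs hide nothing about a graph. Three can, since a hexagon colored $abcabc$ looks like two triangles colored $abc$. A graph may have order $n^2$ places where such an ambiguity can occur. We show that ambiguities can be resolved, consistently across all graphs, so that only $O(n)$ of these places lead to a wrong answer. The main difficulty is to do this for dense graphs.

Our contributions are the following.

- We determine the smoothness needed for universality up to absolute constants, in all four parameters $n,d,\sigma,\delta$. We do the same for networks that never give a wrong sign (Theorem 1).
- We determine how many random colors color refinement needs to reconstruct an arbitrary graph, and how many it needs to certify the answer (Theorem 2).
- For bounded-degree graphs, we prove a two-sided uncertainty principle: additive error times $(\sigma L_{\max})^{3d}$ is of order $n$ (Theorem 3).

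## 2 RELATED WORKS

**Theory of GNNs with random IDs.** The universality theorems of Loukas (2020), Abboud et al. (2021) and Gonon et al. (2026) rely on distinct IDs. For example, Gonon et al. round the IDs into $n^2/\delta$ bins.

The closest work is Nerem et al. (2026). They quantize the IDs of Lipschitz networks and show that a size-independent Lipschitz constant cannot give universality. They also construct graphs for which $s$ trials with $q$ colors succeed only if $q^{10}\log(3s)=\Omega(n)$. For one trial, the best bounds we know of on the number of colors were therefore $\Omega(n^{1/10})$ and $O(n^2)$. We close this gap. Our lower bounds, like theirs, use many blocks that are either a hexagon or two triangles. Our main contribution is the matching upper bound.

**Other related works.** Arvind et al. (2017) and Kiefer et al. (2015) characterize the graphs that color refinement identifies. We borrow their decomposition of an equitable partition and the idea of complementing edges between classes. Near twins, and the fact that large sets of near twins are joined almost completely or hardly at all, come from Gajarský et al. (2018). Anastos et al. (2024) study color refinement after a random perturbation of the edges, whereas our graph is left untouched. Chuang & Jegelka (2022) control the stability of GNNs by a pseudometric adapted to message passing, and we use a different pseudometric of this kind.

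## 3 BACKGROUND, MOTIVATION, AND PROBLEM FORMULATION

### 3.1 Graph Neural Networks and Color Refinement

Let $G$ be a simple graph on $[n]$ with node attributes $x_v\in\mathbb R^d$. An MPGNN with $k$ layers computes
$$h_v^{(0)}=x_v,\qquad h_v^{(\ell)}=\Phi_\ell\Big(h_v^{(\ell-1)},\sum_{u\in N(v)}\Psi_\ell(h_u^{(\ell-1)})\Big),\qquad h(G,x)=\Phi\Big(\sum_v h_v^{(k)}\Big).$$
The maps $\Phi_\ell,\Psi_\ell,\Phi$ are continuous and of arbitrary finite width. After padding the attributes with zeros, this is the architecture of Anonymous (n.d.) without edge attributes. We treat differentiable layers in Proposition 1.

For a coloring $a$ of the vertices, color refinement sets $\chi^0=a$ and
$$\chi^{\ell}(v)=\big(\chi^{\ell-1}(v),\{\!\{\chi^{\ell-1}(u):u\in N(v)\}\!\}\big).$$
Let $\operatorname{hist}_k(G,a)$ be the histogram of $\chi^k$. We write $(G,a)\equiv_k(H,b)$ if the two histograms agree. A $k$-layer MPGNN takes equal values on $\equiv_k$-equivalent inputs.

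### 3.2 Random IDs and Sensitivity

The IDs are independent, with $x_v\sim\mathcal N(0,\frac{\sigma^2}{d}I_d)$. The *sensitivity* $L(h)$ is the least $L$ such that
$$|h(G,x)-h(G,y)|\le L\sum_v\|x_v-y_v\|_2\qquad\text{for all }G,x,y.$$
For differentiable $h$ it equals $\sup\|\partial_vh\|_2$, the quantity $L_{\max}$ above.

### 3.3 Graph Classifiers

A classifier is an isomorphism-invariant function $f$ from graphs on $[n]$ to $\{\pm1\}$. Rescaling $h$ rescales its sensitivity, so we fix the margin.

**Definition 1.** *An MPGNN $h$ computes $f$ with error $\delta$ if $\mathbb P(f(G)h(G,x)\ge1)\ge1-\delta$ for every $G$. It does so safely if, in addition, $f(G)h(G,x)\ge0$ for all $G$ and $x$.*

**Definition 2.** *$L^*$ is the infimum of the numbers $L$ such that every classifier is computed with error $\delta$ by an MPGNN, of any depth, with sensitivity at most $L$. We define $L^*_{\rm safe}$ in the same way for safe computation.*

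## 4 MAIN RESULT

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $n\ge42$, $d\ge1$, $\sigma>0$ and $0<\delta\le1/8$,*
$$\frac c\sigma\Big(\frac n\delta\Big)^{\frac1{3d}}\le L^*\le\frac C\sigma\Big(\frac n\delta\Big)^{\frac1{3d}},\qquad\quad \frac c\sigma\Big(\frac{n^2}\delta\Big)^{\frac1{3d}}\le L^*_{\rm safe}\le\frac C\sigma\Big(\frac{n^2}\delta\Big)^{\frac1{3d}}.$$
*The upper bounds are attained with six layers.*

The upper bounds cover all graphs, while the lower bounds already hold for graphs of maximum degree two. Thus density never makes a task harder in this sense, and depth beyond six gains at most a constant factor. Universality with $\sigma L(h)=O(1)$ is possible exactly when $d=\Omega(\log(n/\delta))$.

**Remark 1.** The networks in the upper bounds keep their guarantee if each $x_v$ is shifted by an arbitrary noiseless attribute $\mu_v$. The lower bounds also apply to Lipschitz constants in the Euclidean or max-over-nodes norm, since these are at least $L(h)$.

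**Proposition 1.** *The upper bounds of Theorem 1 hold for six-layer networks whose maps are all $C^\infty$, with $Cd$ in place of $C$.*

These are statements about expressive power. We do not bound the width or the Lipschitz constants of individual layers, and our constant $C$ is large.

### 4.1 Finitely Many Random Colors

**Theorem 2.** *Let $n\ge42$ and $k\ge6$, and let $a$ color the vertices independently and uniformly with $q$ colors. The following hold with absolute constants.*

1. *The best rule for recovering the isomorphism type of $G$ from $\operatorname{hist}_k(G,a)$ has worst-case failure probability $\Theta(\min\{1,n/q^3\})$.*
2. *The maximum over $G$ of the probability that $(G,a)\equiv_k(H,b)$ for some $H\not\cong G$ and some $b$ is $\Theta(\min\{1,n^2/q^3\})$.*

So a graph can be recovered although each color is shared by about $n^{2/3}$ nodes. Table 1 compares the three levels of identifiability.

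Table 1: Order of the number of colors needed for failure probability $\delta$

| Requirement | Colors |
|---|---|
| All IDs are distinct | $n^2/\delta$ |
| The graph is recovered, and no other graph fits | $(n^2/\delta)^{1/3}$ |
| The graph is recovered | $(n/\delta)^{1/3}$ |

## 5 APPLICATIONS TO GRAPH PARAMETERS

Let $\operatorname{ed}(G,H)$ be the least number of edge insertions and deletions that turn $G$ into a copy of $H$. The lower bound on $L^*$ uses only two graphs, at edit distance at most four. They differ in their number of triangles, number of components, maximum cut and independence number. Thresholding any of these parameters can therefore require as much sensitivity, up to a constant, as the hardest classifier.

With less sensitivity, one can still approximate. Call $F$ *edit-Lipschitz* if $|F(G)-F(H)|\le\operatorname{ed}(G,H)$. These are the test functions in the dual formula for the edit-distance discrepancy of Anonymous (n.d.). Restrict all graphs, including those in the definition of $L(h)$, to maximum degree $\Delta$, and put
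$$\operatorname{Err}(L)=\sup_{F\text{ edit-Lipschitz}}\ \inf_{L(h)\le L}\ \max_G\ \mathbb E\,|h(G,x)-F(G)|.$$

**Theorem 3.** *There is $\Delta_0$ such that the following holds for fixed $\Delta\ge\Delta_0$, $d\ge1$ and $\eta>0$. If $n$ is large and $(\sigma L)^d\ge n^\eta$, then*
$$\operatorname{Err}(L)\cdot(\sigma L)^{3d}=\Theta(n).$$
*The constants depend only on $\Delta,d,\eta$, and the upper bound uses $O(1+1/\eta)$ layers.*

On bounded-degree graphs, the count of a fixed connected subgraph is edit-Lipschitz up to a constant. It can therefore be estimated with error $o(\sqrt n)$ once $\sigma L\gg n^{1/(6d)}$. Anonymous (n.d., Proposition 3) rules out such an error under additional smoothness hypotheses. Theorem 3 shows that in this range the bound on $L_{\max}$ alone does not.

## 6 CONCLUSION

The sensitivity needed to exploit random IDs is set by triple coincidences, and is far below the sensitivity needed to tell all IDs apart. Three questions remain open: whether fewer than six layers suffice, whether the factor $d$ in Proposition 1 can be removed, and whether Theorem 3 extends to bounded $\sigma L$.

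## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. In *IJCAI*, 2021.

M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095, 2024.

Anonymous. On the effect of input perturbations for graph neural networks. Manuscript, n.d.

V. Arvind, J. Köbler, G. Rattan, and O. Verbitsky. Graph isomorphism, color refinement, and compactness. *Computational Complexity*, 2017.

C.-Y. Chuang and S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. In *NeurIPS*, 2022.

J. Gajarský, P. Hliněný, D. Lokshtanov, J. Obdržálek, and M. S. Ramanujan. A new perspective on FO model checking of dense graph classes. arXiv:1805.01823, 2018.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. In *ICML*, 2017.

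O. Goldreich and A. Wigderson. Robustly self-ordered graphs: Constructions and applications to property testing. *TheoretiCS*, 1, 2022.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

S. Kiefer, P. Schweitzer, and E. Selman. Graphs identified by logics with counting. In *MFCS*, 2015.

A. Loukas. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

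R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. In *SDM*, 2021.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. In *NeurIPS*, 2017.

## A EQUITABLE PARTITIONS

A vertex partition is *equitable* if, for all classes $A,B$, every vertex of $A$ has the same number $e_{AB}$ of neighbors in $B$. The matrix $(e_{AB})$ is the *quotient*. We use two standard facts, both proved by induction on $k$.

- If an equitable partition has monochromatic classes, then $\chi^k$ is constant on each class. Its values depend only on the quotient and the class colors.
- The relation $\equiv_k$ is preserved when one map is applied to the colors on both sides.

For a coloring $a$, let $\kappa(S)=|S|-|a(S)|$ count the repeated colors in $S$. It is monotone in $S$. Given a partition, the *excess* of $S$ is $|S|$ minus the number of classes that meet $S$. If the classes are monochromatic, the excess is at most $\kappa(S)$. Write $D(u,v)=N(u)\triangle N(v)$.

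**Lemma 1.** *Let $u\ne v$ and $\chi^k(u)=\chi^k(v)$. Put $S_0=\{u,v\}$, and obtain $S_{i+1}$ from $S_i$ by adding $D(y,z)$ for all $y,z\in S_i$ with $\chi^1(y)=\chi^1(z)$. If $\kappa(S_k)\le k$, then $\chi^\ell(u)=\chi^\ell(v)$ for all $\ell$.*

*Proof.* We build sets of pairs $E_0=\{uv\}\subseteq\dots\subseteq E_k$ such that each pair in $E_i$ lies in $S_i$ and has equal $\chi^{k-i}$. For $i<k$ and $yz\in E_i$, there is a bijection $N(y)\setminus N(z)\to N(z)\setminus N(y)$ that preserves $\chi^{k-i-1}$. Adding its pairs, for every $yz\in E_i$, gives $E_{i+1}$.

Let $P_i$ be the partition of $[n]$ into components of $E_i$. Its classes are monochromatic, so $1\le n-|P_i|\le\kappa(S_k)\le k$. Hence $P_i=P_{i+1}$ for some $i<k$. By construction, the ends of each pair in $E_i$ then have equally many neighbors in each class of $P_i$. So $P_i$ is equitable, and $u,v$ share a class. □

Two distinct classes of an equitable partition are *linked* if the bipartite graph between them is neither empty nor complete. Each vertex of one then has both a neighbor and a non-neighbor in the other, so both have size at least two. A *block* is the union of the classes in a connected component of the link relation. An isomorphism that preserves classes can be chosen separately on each block.

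For a class $A$ in a block $K$, let $K_A$ be the union of the classes within two links of $A$. Either $K_A=K$, or $K_A$ contains three classes of size at least two. Therefore
$$K\text{ has excess at least }3\ \Longrightarrow\ K_A\text{ has excess at least }3.\tag{1}$$

**Lemma 2.** *Consider two graphs with equitable partitions that have the same quotient. There is a class-preserving isomorphism between them if either*

*(a) corresponding classes have equal sizes and every block has excess at most 2, or*

*(b) both graphs are connected and have excess at most 2.*

*Proof.* (a) Such a block is one class of size at most three, or two linked classes of size two. A regular graph on at most three vertices is empty or complete. Two linked pairs are joined by a perfect matching, and swapping the vertices of one pair exchanges the two possible matchings.

(b) The identities $|A|e_{AB}=|B|e_{BA}$ and connectivity make the two vectors of class sizes proportional. If they differ, all classes of the larger graph have size at least two. There are then two possibilities. If the sizes are $(1,1)$ and $(2,2)$, all degrees are one and the larger graph is disconnected. If there is a single class, the graphs are connected and regular on at most three vertices, so they are complete graphs of different degrees. Both are impossible. Thus the sizes agree and (a) applies. □

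The next lemma uses the standard power-sum encoding (Zaheer et al., 2017; Maron et al., 2019).

**Lemma 3.** *On any set of graphs with $n\ge2$ vertices, every function $h(G,x)$ that is continuous in $x$ and constant on $\equiv_k$-classes is a $k$-layer MPGNN.*

*Proof.* Let each $\Psi_\ell$ list all monomials of degree at most $n$, let $\Phi_\ell$ concatenate its arguments, and apply the monomial map once more at the end of layer $k$. Sums of these monomials determine multisets of size at most $n$. So $E(G,x)=\sum_vh_v^{(k)}$ is continuous, and its fibers are the $\equiv_k$-classes. It is proper, because $\sum_v\|x_v\|^2$ is a sum of some of its coordinates. Hence it is a quotient map onto a closed set. On that set $h=\Phi\circ E$ with $\Phi$ continuous, and Tietze's theorem extends $\Phi$. □

## B PROOF OF THEOREMS 1 AND 2

We attach to each graph a bounded set of vertices for every vertex and every pair of vertices. We show that the graph can be recovered if these sets contain few repeated colors, and then turn the recovery into a Lipschitz function.

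### B.1 Removing the Dense Part

Write $G(u,w)\in\{0,1\}$ for adjacency, with $G(u,u)=0$. Call $u,v$ *near twins* if $|D(u,v)|\le10$. Let $T_G(u)$ be the set of near twins of $u$, including $u$. Call $u$ *heavy* if $|T_G(u)|\ge250$, and *light* otherwise.

For heavy $u,w$, let $\operatorname{maj}_G(u,w)$ be 1 if more than half of the pairs in $T_G(u)\times T_G(w)$ are adjacent, and 0 otherwise. Let $G^\flat$ be the graph on the heavy vertices in which distinct $u,w$ are adjacent when $G(u,w)\ne\operatorname{maj}_G(u,w)$.

**Lemma 4.** *(a) $G^\flat$ has maximum degree at most 21.*

*(b) Let $G,H$ be graphs on $[n]$ with $|N_G(v)\triangle N_H(v)|\le20$ for all $v$. Let $u,w$ be heavy in $G$, and let $u'\in T_G(u)$ and $w'\in T_G(w)$ be heavy in $H$. Then $\operatorname{maj}_G(u,w)=\operatorname{maj}_H(u',w')$.*

*Proof.* Choose $u_1\in T_G(u)$ and $w_1\in T_G(w)$ uniformly and independently.

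(a) If $w$ is a $G^\flat$-neighbor of $u$, then $G(u_1,w_1)\ne G(u,w)$ with probability at least $1/2$. Also $G(u_1,w_1)\ne G(u_1,w)$ with probability at most $10/250$. So $\mathbb P(w\in D(u,u_1))\ge0.46$. These probabilities sum over $w$ to at most 10.

(b) Choose also $u_2\in T_H(u')$ and $w_2\in T_H(w')$, uniformly and independently. The triangle inequality gives
$$|N_G(u_1)\triangle N_H(u_2)|\le50,\qquad|N_H(w_1)\triangle N_H(w_2)|\le70.$$
Comparing both with $H(u_2,w_1)$, we see that the independent bits $G(u_1,w_1)$ and $H(u_2,w_2)$ differ with probability at most $120/250<1/2$. But independent bits with means $\theta>\frac12\ge\theta'$ differ with probability $\frac12-2(\theta-\frac12)(\theta'-\frac12)\ge\frac12$. □

### B.2 A Deterministic Result

Let $\operatorname{cl}(S)$ be the union of $S$ and the sets $D(y,z)$ over near twins $y,z\in S$. This operation is monotone, and $|\operatorname{cl}(S)|\le5|S|^2$. Define
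$$\Gamma(u)=\begin{cases}\operatorname{cl}^2(T_G(u))&u\text{ light},\\ \text{the ball of radius 12 about }u\text{ in }G^\flat&u\text{ heavy},\end{cases}$$
$$\Gamma(u,v)=\Gamma(u)\cup\Gamma(v)\cup\operatorname{cl}^5(\{u,v\}).$$
These sets depend only on $G$. By Lemma 4(a), their sizes are bounded by an absolute constant.

**Definition 3.** *A coloring is generic for $G$ if*

- *(G1) any two vertices with equal $\chi^1$ are near twins;*
- *(G2) $\kappa(\Gamma(u))\le2$ for all $u$;*
- *(G3) $\kappa(\Gamma(u,v))\le5$ for all $u,v$.*

*It is strongly generic if (G3) holds with 2 in place of 5.*

**Proposition 2.** *Let $(G,a)\equiv_6(H,b)$. If $a$ and $b$ are generic for $G$ and $H$ respectively, or if $a$ is strongly generic for $G$, then $G\cong H$.*

*Proof.* **Step 1: a common partition.** Apply Lemma 1 with $k=5$. By (G1), $S_5\subseteq\Gamma(u,v)$, so (G3) shows that the partition $P$ of $G$ by $\chi^5$ is equitable. Relabel $H$ so that each vertex has the same $\chi^6$ in both graphs. Then $P$ is also the partition of $H$ by $\chi^5$. Since $\chi^6$ records the number of neighbors in each class, $P$ is equitable for $H$, with the same quotient and the same blocks.

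It suffices to find a class-preserving isomorphism $G[K]\to H[K]$ for each block $K$. By Lemma 2(a), we may assume that $K$ has excess at least 3. Let $j$ be its number of classes.

**Step 2: every vertex of $K$ is heavy in $G$.** By (G1), each class consists of near twins. If $B$ is linked to $A$, each vertex of $B$ has a neighbor and a non-neighbor in $A$, so $B\subseteq\operatorname{cl}(A)$. If $u\in A\subseteq K$ were light, we would get $K_A\subseteq\Gamma(u)$. This contradicts (1) and (G2).

By Lemma 4(b) with $H=G$, the function $\operatorname{maj}_G$ is constant on $A\times B$ for all classes $A,B\subseteq K$. So $G'=G^\flat[K]$ arises from $G[K]$ by complementing the edges inside some classes and between some pairs of classes. The partition stays equitable, with the same links. In particular, a ball of radius $r$ in $G'$ about a vertex of $A$ meets every class within $r$ links of $A$. Each component of $G'$ meets all $j$ classes.

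**Step 3: the components of $G'$ have excess at most 2.** Suppose that any two vertices of a common class were within distance 10 in $G'$. Then $K_A\subseteq\Gamma(u)$ for $u\in A$, again contradicting (1) and (G2). So some class contains vertices $u,v$ at distance greater than 10, possibly infinite.

Their balls of radius 5 are disjoint and lie in $\Gamma(u,v)$. At least $\min\{j,6\}$ classes meet both balls, so (G3) gives $j\le5$. A connected set of eight vertices would now have excess at least 3, and it would lie in $\Gamma(w)$ for each of its vertices $w$. Hence each component has at most seven vertices. It lies in $\Gamma(w)$ for each of its vertices $w$, and so has excess at most 2. Note also that $u$ and $v$ lie in different components.

**Step 4: the same holds for $H$.** Let $H'$ arise from $H[K]$ by the complementations that produced $G'$. It has the same quotient as $G'$, so its components also meet all $j$ classes. We claim that they have excess at most 2.

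Suppose first that $a$ is strongly generic. Any two components $X\neq Y$ of $G'$ lie in a common set $\Gamma(w,w')$, so $|X|+|Y|-j\le2$. Since $|Y|\ge j$, we get $|X|\le2$. As $G'$ has at least two components, it has maximum degree at most one. So does $H'$, and the claim follows.

Suppose instead that $a$ and $b$ are both generic. For a class $A$, consider the average over $v\in A$ of the indicator vectors of $N(v)$. Its entry at $w\in B$ is $e_{BA}/|A|$, so it is the same in $G$ and $H$. By (G1), it is within $\ell_1$-distance 10 of each of the averaged vectors, in both graphs. Thus $|N_G(v)\triangle N_H(v)|\le20$ for all $v\in[n]$. Steps 2 and 3 apply to $H$, and Lemma 4(b) gives $\operatorname{maj}_H=\operatorname{maj}_G$ on $K\times K$. Hence $H'=H^\flat[K]$, and the claim is Step 3 for $H$.

**Step 5.** By Lemma 2(b), all components of $G'$ and $H'$ are isomorphic to one another by class-preserving maps. Both graphs have $|K|$ vertices, so there is a class-preserving isomorphism $G'\to H'$. It remains an isomorphism when the complementations are undone. □

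### B.3 Random IDs Are Robustly Generic

Let the attributes lie in $\mathbb R^d$, or in a finite set with the discrete metric. A *wiring* $W$ is a finite set of pairs of points of this space. Its length $|W|$ is the sum of the distances of these pairs. Let $x/W$ color each vertex $v$ by the component of the point $x_v$ in the graph with edge set $W$. Points in one component are at distance at most $|W|$.

Call $x$ *(strongly) $\varepsilon$-generic* for $G$ if $x/W$ is (strongly) generic for every wiring with $|W|<\varepsilon$. Violations of Definition 3 persist when colors are merged, so the exceptional $x$ form an open set.

**Lemma 5.** *Let the $x_v$ be independent, and suppose that each lies in any given closed ball of radius $2\varepsilon$ with probability at most $p$. For an absolute constant $C_0\ge1$ and every $G$,*
$$\mathbb P(x\text{ is not }\varepsilon\text{-generic})\le C_0np^3,\qquad\mathbb P(x\text{ is not strongly }\varepsilon\text{-generic})\le C_0n^2p^3.$$

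*Proof.* Fix an ordered set $S$ of vertices. If $\kappa(S)\ge i$ for some wiring shorter than $\varepsilon$, then $i$ of its attributes each lie within $\varepsilon$ of an earlier one. Exposing the attributes in order bounds the probability of this by
$$\binom{|S|}{i}(|S|p)^i\le(|S|^2p)^i.\tag{2}$$
So (G2), (G3) and the strong form of (G3) fail with probabilities $O(np^3)$, $O(n^2p^6)$ and $O(n^2p^3)$, respectively.

For (G1), it suffices to consider $u,v$ of equal degree that are not near twins. Choose six vertices of $N(u)\setminus N(v)$ and condition on all other attributes. Call a value $z$ of the six attributes *bad* if some wiring shorter than $\varepsilon$ gives $N(u)$ and $N(v)$ the same multiset of colors.

Suppose that $z$ and $z'$ are bad, with wirings $W$ and $W'$. Both equalities of multisets hold under $W\cup W'$. Cancelling the conditioned attributes shows that $z$ and $z'$ have the same multiset of colors under $W\cup W'$. Hence each entry of $z'$ is within $2\varepsilon$ of an entry of $z$. Fixing one bad $z$, we see that the bad values have probability at most $(6p)^6$.

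Thus (G1) fails with probability $O(n^2p^6)$. Finally, $n^2p^6\le np^3$ if $np^3\le1$, and otherwise the lemma is trivial. □

### B.4 The Upper Bounds

For Theorem 2, apply Lemma 5 to the discrete metric with $\varepsilon=1/3$ and $p=1/q$. The recovery rule outputs a graph that has a generic coloring with the observed histogram, if there is one. Proposition 2 gives both upper bounds.

For Theorem 1, define
$$\rho\big((G,x),(H,y)\big)=\inf\{|W|:(G,x/W)\equiv_6(H,y/W)\}\in[0,\infty].$$
Taking unions of wirings proves the triangle inequality. The empty wiring shows that $\rho$ vanishes on $\equiv_6$-equivalent inputs. Wiring each $x_v$ to $y_v$ gives $\rho((G,x),(G,y))\le\sum_v\|x_v-y_v\|_2$.

Let $Z_\pm$ consist of the pairs $(G,x)$ such that $f(G)=\pm1$ and $x$ is $\varepsilon$-generic for $G$. Proposition 2 gives $\rho(Z_+,Z_-)\ge\varepsilon$. Hence
$$h=\Big(1-\frac{\rho(\cdot,Z_+)}\varepsilon\Big)_+-\Big(1-\frac{\rho(\cdot,Z_-)}\varepsilon\Big)_+$$
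equals $\pm1$ on $Z_\pm$ and has sensitivity at most $2/\varepsilon$. By Lemma 3, it is a six-layer MPGNN.

The Gaussian density is at most $(d/(2\pi\sigma^2))^{d/2}$, whatever its mean. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So Lemma 5 applies with $p=(4\varepsilon/\sigma)^d$. The choice
$$\varepsilon=\frac\sigma4\Big(\frac{\delta}{C_0n}\Big)^{1/(3d)}$$
gives error at most $\delta$ and sensitivity at most $8C_0^{1/3}\sigma^{-1}(n/\delta)^{1/(3d)}$.

For safe computation, define $Z_\pm$ using strongly $\varepsilon$-generic attributes, and replace $n$ by $n^2$. By Proposition 2, every input at distance less than $\varepsilon$ from $Z_\pm$ has label $\pm1$. So $h$ never has the wrong sign.

### B.5 The Lower Bounds

A *gadget* has vertices $1,2,3,1',2',3'$ and edges $12,23,1'2',2'3'$. It also has either the edges $31,3'1'$, forming two triangles, or the edges $31',3'1$, forming a hexagon. We allow all six vertices to be joined to a common outside vertex.

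If $x_i=x_{i'}$ for $i=1,2,3$, switching the type of the gadget changes no histogram. Indeed, the partition into these three pairs and singletons is equitable, with the same quotient for both types.

Call the gadget *$r$-close* if $\|x_i-x_{i'}\|_2<r$ for $i=1,2,3$. Let $L>0$ and $L(h)\le L$. Moving each $x_{i'}$ to $x_i$, switching, and moving back shows that
$$\text{switching an }r\text{-close gadget changes }h\text{ by less than }6Lr.\tag{3}$$
By Markov's inequality, $\mathbb P(\|x_i-x_{i'}\|_2<2\sigma)\ge1/2$. The density of this difference is radially decreasing. Scaling therefore shows that a gadget is $r$-close with probability
$$\beta\ge\tfrac18\min\{1,r/(2\sigma)\}^{3d}.\tag{4}$$

**The bound on $L^*$.** Let $m$ be the largest odd integer with $6m\le n$, so $m\ge\max\{7,n/12\}$. Take $m$ disjoint gadgets and pad with isolated vertices. Let $G_S$ have its hexagons at $S\subseteq[m]$, where $|S|=(m\pm1)/2$. These graphs form two isomorphism types, and we let $f$ separate them.

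Put $r=1/(3L)$, and fix an $x$ for which some gadget $i$ is $r$-close. Pair each larger set $S\ni i$ with $S\setminus\{i\}$. These disjoint pairs cover at least half of all the sets. By (3), $h$ misses the margin on at least one graph of each pair. Averaging over $x$ gives
$$\delta\ge\tfrac14\big(1-(1-\beta)^m\big).\tag{5}$$
Since $\delta\le1/8$, we get $m\beta\le-\ln(1-4\delta)\le6\delta$, and so $\beta<1/8$. Now (4) gives $(6\sigma L)^{-3d}\le576\,\delta/n$. Therefore $\sigma L\ge\frac1{50}(n/\delta)^{1/(3d)}$.

**The bound on $L^*_{\rm safe}$.** Let $G$ consist of $\lfloor n/3\rfloor$ disjoint triangles and isolated vertices. Let $f=1$ exactly on the copies of $G$, and let $h$ compute $f$ safely. Put $r=1/(3L)$ again. Suppose that two triangles form an $r$-close gadget. After a move of total length less than $1/L$, the input is equivalent to one with label $-1$, where $h\le0$. So $h(G,x)<1$.

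An $(r/3)$-net partitions the ball of radius $4\sigma$ into $N\le(1+72\sigma L)^d$ cells of diameter less than $r$. A triangle has an attribute outside this ball with probability at most $3/16$. So, with probability at least $1/2$, at least $t=\lceil\lfloor n/3\rfloor/2\rceil$ triangles have all attributes inside it. Conditionally on which triangles these are, their triples of cells are independent and identically distributed. A birthday collision is least likely for the uniform distribution, so
$$\delta\ge\tfrac12\Big(1-\exp\big(-\tbinom t2/N^3\big)\Big).\tag{6}$$
Hence $(1+72\sigma L)^{3d}\ge\binom t2/(3\delta)=\Omega(n^2/\delta)$. The additive 1 is absorbed because $\sigma L^*_{\rm safe}\ge\sigma L^*\ge1/50$.

**Finitely many colors.** Replace closeness by equality. The arguments for (5) and (6) then apply with $\beta=q^{-3}$ and $N=q$, and give the two lower bounds of Theorem 2. □

## C PROOF OF PROPOSITION 1

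We average over shifted grids. Let $\tau=\sigma/\sqrt d$, let $Q\ge2$ be an integer, and put $w=\tau/Q$. For $t\in[0,1)$, define the coloring
$$a^t_v=\big(\lfloor x_{v,i}/w+t\rfloor\bmod Q\big)_{i\le d}.\tag{7}$$
A unimodal density $\varphi$ satisfies $\sum_{l\in\mathbb Z}\varphi(z+l\tau)\le\max\varphi+1/\tau$. For a Gaussian of variance $\tau^2$, this is at most $2/\tau$. So each color has probability at most $p=(2/Q)^d$.

Let $M=8nd$, and let $t$ range over the multiples of $1/M$ in $[0,1)$. Set $f_t(G,x)=f(H)$ if $(G,a^t)\equiv_6(H,b)$ for some $b$ generic for $H$, and set $f_t=0$ otherwise. This is well defined by Proposition 2.

Choose a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le16M$. We require $\psi=0$ within $1/(8M)$ of the integers, and $\psi=1$ at distance at least $1/(4M)$ from them. Put
$$\omega_t(x)=\prod_{v,i}\psi(x_{v,i}/w+t),\qquad h=\frac2M\sum_t\omega_tf_t.$$

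This is a six-layer $C^\infty$ network. On the support of $\omega_t$, the one-hot code of $a^t_v$ agrees with a smooth function of $x_v$. Refinement and the final lookup then involve finitely many values, which polynomials can interpolate. By Newton's identities, $\omega_t$ is a polynomial in the power sums of its $n$ per-node factors, so the readout can compute it.

The function $f_t$ is locally constant near the support of $\omega_t$. For each $(v,i)$, at most one $t$ has $\psi(x_{v,i}/w+t)\ne1$. Hence $|\partial h/\partial x_{v,i}|\le32/w$, and $L(h)\le32dQ/\sigma$. Moreover, at most $nd=M/8$ of the weights $\omega_t$ differ from 1.

By Lemma 5 and Markov's inequality, with probability at least $1-8C_0np^3$ we have $f_t=f(G)$ for all but at most $M/8$ shifts. In that case $f(G)h\ge2(\frac34-\frac18)\ge1$. Take $Q=\lceil2(8C_0n/\delta)^{1/(3d)}\rceil$.

For safe computation, use strongly generic colorings and replace $n$ by $n^2$ in $Q$. Then $f_t\in\{0,f(G)\}$ always. □

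## D PROOF OF THEOREM 3

In this appendix, constants may depend on $\Delta,d,\eta$.

### D.1 The Upper Bound

Put $k=3+\lceil2/\eta\rceil$, $R=2k+2$ and $\ell=3k+1$. Let $B_r(u)$ denote a ball in $G$. Call a coloring *spread* if $\kappa(B_R(u)\cup B_R(v))<k$ for all $u,v$. Call $u$ *crowded* if $\kappa(B_R(u))\ge3$. Let $\operatorname{cost}(G,a)$ be the number of crowded vertices if $a$ is spread, and $n$ otherwise.

**Lemma 6.** *There is a constant $C_1$ such that $\operatorname{ed}(G,H)\le C_1s$, where*
$$s=\operatorname{cost}(G,a)+\operatorname{cost}(H,b)+\|\operatorname{hist}_\ell(G,a)-\operatorname{hist}_\ell(H,b)\|_1.$$

*Proof.* Since $\operatorname{ed}(G,H)\le\Delta n$, we may assume that both colorings are spread. By Lemma 1, the partition of each graph by $\chi^k$ is equitable. Call a component *large* if it meets at least $k$ classes, and *small* otherwise. The component of $v$ is large exactly when $B_k(v)$ meets at least $k$ classes, and $\chi^{2k}(v)$ determines whether it does.

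*Large components.* Two vertices of one class are within distance $2k$. Otherwise their balls of radius $k$ would be disjoint and meet the same $k$ classes, contradicting spreadness. So these classes have bounded size.

Keep the classes whose $\chi^\ell$-color has equal multiplicity in $G$ and $H$ and which contain no crowded vertex of $G$. This discards $O(s)$ vertices from each graph. The two induced subgraphs have the same quotient and class sizes. In the one from $G$, we have $K_A\subseteq B_R(u)$ for $u\in A$. So (1) shows that all its blocks have excess at most 2. By Lemma 2(a), the two subgraphs are isomorphic.

*Small components.* By spreadness, these have fewer than $2k$ vertices. So $\chi^\ell(v)$ determines the set of $\chi^{k+1}$-colors in the component of $v$, and hence its quotient. Discard the small components that contain crowded vertices. By Lemma 2(b), two remaining components that share a $\chi^\ell$-color are isomorphic as colored graphs. Different isomorphism types therefore contribute to disjoint parts of the histogram. Pairing isomorphic components of $G$ and $H$ leaves $O(s)$ vertices unpaired.

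Thus $G$ and $H$ become isomorphic after deleting $O(s)$ vertices, each of degree at most $\Delta$. □

Given an edit-Lipschitz $F$, minimize over graphs $H$ and colorings $b$ with the palette of (7) to define
$$\widehat F(z)=\min_{H,b}\big\{F(H)+C_1\operatorname{cost}(H,b)+C_1\|z-\operatorname{hist}_\ell(H,b)\|_1\big\}.$$
This function is $C_1$-Lipschitz. Lemma 6 and the choice $(H,b)=(G,a)$ give
$$|\widehat F(\operatorname{hist}_\ell(G,a))-F(G)|\le C_1\operatorname{cost}(G,a).$$
Let $h(G,x)=\int_0^1\widehat F(\operatorname{hist}_\ell(G,a^t))\,dt$. Recoloring one vertex changes the histogram by $O(1)$. Moving $x_v$ by $\xi$ changes $a_v^t$ for a set of $t$ of measure at most $\|\xi\|_1/w$. So $L(h)=O(Q/\sigma)$, and $h$ is an $\ell$-layer MPGNN by Lemma 3.

Choose $Q=\Theta(\sigma L)$ so that $L(h)\le L$. Then $p=O((\sigma L)^{-d})=O(n^{-\eta})$. By (2), the expected cost is $O(np^3+n^3p^k)=O(np^3)$, which proves the upper bound.

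### D.2 The Lower Bound

We use the following theorem of Goldreich & Wigderson (2022). *There are constants $\Delta_1$ and $\gamma_0>0$ such that, for every large $m$, some graph $([m],E)$ of maximum degree at most $\Delta_1$ satisfies $|E\triangle\pi(E)|\ge\gamma_0|\{i:\pi(i)\ne i\}|$ for all permutations $\pi$.*

Take such a graph on $m=\lfloor n/7\rfloor$ *anchors*. Join each anchor to all six vertices of its own gadget, and pad with isolated vertices. Let $G_t$ be the graph with gadget types $t\in\mathbb F_2^m$. Its maximum degree is at most $\Delta_0=\Delta_1+6$. We claim that, for a constant $\gamma>0$,
$$\operatorname{ed}(G_t,G_{t'})\ge\gamma\,d_{\rm Ham}(t,t').\tag{8}$$

Let $\pi$ be a bijection from $G_t$ to $G_{t'}$ that mismatches $e$ vertex pairs. Anchors have degree at least six and other vertices have degree at most three. So at most $2e$ anchors are sent to non-anchors. Redefining $\pi$ at these gives a permutation of the anchors with at most $(1+4\Delta_1)e$ mismatches. Hence $\pi$ moves $O(e)$ anchors. If $\pi$ fixes anchor $i$ and no mismatch involves $i$ or its gadget, then $t_i=t'_i$. This proves (8).

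By (8), any $\gamma$-Lipschitz function $\phi$ on $\mathbb F_2^m$ extends to the edit-Lipschitz parameter $F(G)=\min_t\{\phi(t)+\operatorname{ed}(G,G_t)\}$. Put $r=\gamma/(240L)$. By (3), switching an $r$-close gadget changes $h$ by at most $\gamma/40$. By (4), it suffices to prove $\operatorname{Err}(L)=\Omega(m\beta)$.

Form $J=\lfloor m/\lceil3/\beta\rceil\rfloor$ disjoint groups of $\lceil3/\beta\rceil$ gadgets, and let $J_0$ be a large absolute constant.

*Case $J<J_0$.* Here $m\beta=O(1)$. Let $\phi(t)$ be $\gamma$ times the parity of $t$. Whenever a close gadget exists, switching it changes $\phi$ by $\gamma$ and $h$ by at most $\gamma/40$. Averaging over $t$ and $x$ gives error $\Omega(1-(1-\beta)^m)=\Omega(m\beta)$.

*Case $J\ge J_0$.* The binary entropy of $1/10$ is less than $1/2$. So the Gilbert–Varshamov bound gives a linear code in $\mathbb F_2^J$ of dimension at least $J/2$ and distance greater than $J/10$. Let $\mathcal C$ be its dual. Then $\mathcal C$ projects onto every set of at most $J/10$ coordinates. Since $|\mathcal C|\le2^{J/2}$, a volume bound shows that a uniform word has expected distance at least $J/20$ from $\mathcal C$.

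Let $s(t)\in\mathbb F_2^J$ list the parities of the groups, and put $\phi(t)=\gamma\,d_{\rm Ham}(s(t),\mathcal C)$. A group has no close gadget with probability at most $e^{-3}<1/20$. So, with probability at least $1/2$, at most $J/10$ groups have none. Fix such an $x$, and select one close gadget in each of the other groups.

Draw $t$ uniformly from $s^{-1}(\mathcal C)$, and obtain $t'$ by switching each selected gadget independently with probability $1/2$. By the projection property, $t'$ is uniform on $\mathbb F_2^m$. We have
$$\phi(t)=0,\qquad\mathbb E\,\phi(t')\ge\gamma J/20,\qquad|h(G_t,x)-h(G_{t'},x)|\le\gamma J/40.$$
Thus the mean errors at $t$ and $t'$ sum to at least $\gamma J/40$. Neither marginal distribution depends on $x$. Averaging over $x$ gives $\operatorname{Err}(L)\ge\gamma J/160=\Omega(m\beta)$. □
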